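# Content Recommendation with Arbitrary Clickability and Engageability: An Approximation Scheme for Single-Link Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

A content recommendation service leads a reader from article to article, never repeating one, until she stops clicking. Besbes, Gur and Zeevi modeled each click through the engageability of the current article and the clickability of the next, and showed that planning the path is NP-hard for general click probabilities. We ask whether their two-dimensional representation makes the problem tractable. For single-link recommendations under their logit model, without its topic term, we give a polynomial-time approximation scheme. Clickabilities, engageabilities, nonnegative article values and the horizon are all arbitrary. If one assumes only that more engaging hosts raise every click probability, a variant runs in quasi-polynomial time. Unless P = NP, the logit problem has no fully polynomial scheme, and adding one multiplicative host–link term to the logit rules out every constant factor. The scheme extends to any number of links, against the optimal adaptive policy, when articles come in sufficiently large groups with identical parameters.

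KEYWORDS: content recommendation, dynamic assortment selection, approximation schemes, orienteering, Monge matrices.

## 1 Introduction

### 1.1 Background and motivation

A recommended article plays two roles. It first appears as a link, and if it is clicked it becomes the host of the next recommendation. Besbes, Gur and Zeevi (2016) measured these roles by two parameters, *clickability* and *engageability*. They found the two to be nearly uncorrelated, and showed in a field experiment that accounting for both increases clicks per visit.

**The planning problem.** Their content recommendation problem (CRP) asks for the largest expected value of a visit in which no article is read twice. They proved it NP-hard by encoding an arbitrary graph in the click probabilities, and turned to a one-step look-ahead heuristic. Their guarantee for this heuristic concerns single links, equal values, bounded parameters and a catalog that is never depleted, and it decays with the horizon. The hardness proof does not use the two-parameter model, so the complexity of planning in that model was left open.

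**The difficulty.** An article may be worth showing only because it makes the next one likely to be clicked. A valuable article may be reachable only through a long ladder of increasingly engaging hosts, in which skipping one rung ends the visit almost surely. Each rung can be used once. The planner must therefore ration articles among many climbs, and cannot repair a plan by skipping repeated articles.

**Main questions.** Does the representation of content by clickability and engageability allow one to capture essentially all the value of the future path in polynomial time? If so, which feature of the representation is responsible?

### 1.2 Main contributions

**An approximation scheme for the whole content space.** For single-link recommendations in the two-parameter logit model, we compute a $(1-\varepsilon)$-optimal path in polynomial time for every fixed $\varepsilon$ (Theorem 1). No bound is placed on the parameters or on the length of a visit, and click probabilities may be arbitrarily close to zero or one. We are not aware of an earlier constant-factor guarantee in this generality.

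**The role of engageability.** The essential property is that hosts can be ranked. This property alone gives a quasi-polynomial scheme for single links. In contrast, one product term in the logit can destroy the ranking and, unless P = NP, exclude every constant factor (Proposition 2). Even without that term, a fully polynomial scheme would imply P = NP (Proposition 1).

**Several links.** With $\ell$ links and arbitrary position effects, we obtain a $(1-\varepsilon)$-optimal policy when the catalog consists of groups of at least $C(\varepsilon)\ell$ articles with identical parameters (Theorem 2). We do not resolve the case of several links with an arbitrary catalog.

**Method.** We view a path as a walk on the line of engageability levels. Where the walk passes only a few times, its passages can be enumerated. Where it passes many times, giving up a small fraction of them creates spare capacity. This capacity keeps the walk connected and absorbs the error of rounding a linear program.

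### 1.3 Relation to literature

**Sequential recommendation.** When the click probability is a host factor times a link factor, the single-link problem reduces to the cascade model, which is solvable exactly (Kempe and Mahdian 2008). Logit probabilities do not factor in this way. Ie et al. (2019) decompose long-term slate values for reinforcement learning. Our concern is the exponential state space created by the set of articles already read.

**Dynamic programs with single-use items.** Fu, Li and Xu (2018) give an approximation scheme when the state takes a constant number of values and never decreases. Segev and Singla (2021) give faster schemes for several problems of this kind. Here the state is the engageability of the host, which can take as many values as there are articles and moves in both directions.

**Routing.** The single-link CRP is a discounted-reward traveling salesman problem. Blum et al. (2007) give a constant factor for symmetric metrics, and our Proposition 3 adapts their notion of excess and their splitting of a path into monotone and non-monotone parts. Guarantees for directed orienteering (Chekuri, Korula and Pál 2012) allow revisits, or equivalently assume the triangle inequality, which fails here. Our logit costs form a permuted Monge matrix. Tours through all vertices of such matrices have been studied since Gilmore and Gomory (1964), whose patching of subtours is a precursor of our connectivity argument; see Burkard et al. (1998).

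**Algorithmic tools.** Combining a dynamic program over lightly crossed cuts with linear programs between them follows work on the path TSP (Zenklusen 2019). Trading profit for spare capacity is familiar from unsplittable flow (Grandoni, Mömke and Wiese 2022). Our rounding uses the binary-digit method of Lovász, Spencer and Vesztergombi (1986), the folklore discrepancy bound for two permutations, and iterated grouping in the manner of Karmarkar and Karp (1982).

**Structure of the paper.** §2 formulates the problem and its limits of approximation. §3 develops the scheme, §4 treats several links, and §5 concludes. Auxiliary lemmas and all proofs follow in the companion.

## 2 The content recommendation problem

### 2.1 Formulation

There are $n$ articles, including a landing article $x_0$. A click on article $y$ is worth $w(y)\ge0$. When host $x$ shows the link $y$, the reader clicks with probability $\mathbb P_x(y)$ and otherwise leaves. A policy is thus a *path*: a sequence $x_1,\dots,x_t$ of distinct articles other than $x_0$, with $t$ at most the horizon $T$. The optimal value is

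$$V^*=\max_{x_1,\dots,x_t}\ \sum_{j=1}^{t}w(x_j)\prod_{i=1}^{j}\mathbb P_{x_{i-1}}(x_i).\tag{1}$$

The *logit model*, with engageability $\beta_x$ and clickability $\gamma_y$, is

$$\mathbb P_x(y)=\frac{\phi(x,y)}{1+\phi(x,y)},\qquad \phi(x,y)=\exp\{\alpha+\beta_x+\gamma_y\}.\tag{2}$$

This is the model of Besbes et al. without its topic term. Their reader-experience effect changes at most once, after the first click, and is absorbed into $\alpha$ and $\beta_{x_0}$. Probabilities and values are given as rational numbers.

We use two properties of (2).

**Assumption 1 (Ranked hosts).** Each article has a *level* $b(x)\in\{1,\dots,n\}$, and $\mathbb P_x(y)=p(b(x),y)$ for a given table $p(z,y)$ that is nondecreasing in $z$. Articles may share a level.

**Assumption 2 (Weak links gain more from engaging hosts).** There is a given total order $\prec$ on the articles such that, whenever $y\prec y'$ and $z\le z'$,

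$$p(z,y)\le p(z,y'),\qquad p(z',y)\,p(z,y')\ge p(z,y)\,p(z',y').$$

Both assumptions hold if $\mathbb P_x(y)=F(\beta_x+\gamma_y)$ with $F$ nondecreasing and log-concave: rank hosts by $\beta$ and links by $\gamma$. This covers (2) and its probit analogue.

### 2.2 Complexity

**Proposition 1 (No fully polynomial scheme)** *Unless P = NP, the single-link problem (1) under the logit model (2) cannot be approximated within a factor $1-\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

**Proposition 2 (One interaction term)** *Suppose the exponent in (2) is replaced by $\alpha+\beta_x+\gamma_y+\xi_x\psi_y$, with arbitrary real $\xi_x$ and $\psi_y$. Unless P = NP, problem (1) then has no polynomial-time constant-factor approximation, even when $w\equiv1$.*

## 3 Leveraging engageability: an approximation scheme

**Theorem 1 (Near-optimal paths)** *Consider the single-link problem (1), and let $\varepsilon\in(0,1)$.*

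*(a) Under Assumptions 1 and 2, and in particular under the logit model (2), a path of value at least $(1-\varepsilon)V^*$ can be computed in time $n^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input length.*

*(b) Under Assumption 1 alone, the same holds with $n^{\mathrm{poly}(1/\varepsilon)\log n}$ in place of $n^{\mathrm{poly}(1/\varepsilon)}$.*

The rest of this section states the steps of the proof. Assumption 1 holds throughout.

### 3.1 From discounting to budgets

Call $c(z,y)=-\ln p(z,y)$ the *hazard* of showing $y$ at level $z$. A *route* from level $u$ to level $v$ is a sequence $\rho=(y_1,\dots,y_t)$ of distinct articles with $b(y_t)\ge v$. The empty sequence is a route if $u\ge v$. We write

$$h(\rho)=c(u,y_1)+\sum_{j=2}^t c(b(y_{j-1}),y_j),\qquad w(\rho)=\sum_{j=1}^t w(y_j).$$

By Assumption 1, disjoint routes from $u$ to $v$ and from $v$ to $v'$ can be concatenated at no more than the sum of their hazards.

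The total hazard of an optimal path can be arbitrarily large, since a very valuable article can justify a very unlikely climb. The next result confines all but a bounded amount of it to steps that can be evaluated exactly. Fix $\varepsilon\le1/3$ and set

$$L=\ln(1/\varepsilon),\qquad m=\lfloor4L/\varepsilon\rfloor+1.$$

**Proposition 3 (Decomposition)** *Some path of value at least $(1-\varepsilon)V^*$, with $x_0$ prepended, consists of consecutive blocks followed by at most one further article $g$, such that:*

1. *the blocks lie in disjoint intervals of levels, in increasing order;*
2. *each block consists of a first article $f$ followed by $m$ routes, each of which has hazard at most $\varepsilon$ or contains a single article;*
3. *the hazards of the routes of all blocks sum to at most $2L$.*

Here each route runs from the level of the preceding article to the level of its own last article. An empty route stays at the same level.

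Along each route the probability that the reader is still present is nearly constant. It therefore suffices to find $m$ disjoint routes $\rho_i$, from given levels $u_{i-1}$ to given levels $u_i$, that have small hazards and a large *reward* $\sum_i d_iw(\rho_i)$ for given weights $d_i\ge0$.

### 3.2 Representing routes on the engageability line

An *arc* is a pair $(z,y)$, directed from its *tail* $z$ to its *head* $b(y)$, with hazard $c(z,y)$. It is an *up* arc if $b(y)>z$, a *down* arc if $b(y)<z$, and otherwise a loop. *Cut* $k$ separates levels $k$ and $k+1$, and an arc *spans* the cuts between its ends.

A *diagram* from $u$ to $v$ is a set $A$ of arcs with distinct articles. Its hazard is the sum of the hazards of its arcs. Its *slack* at cut $k$ is

$$s(k)=\mathbf 1\{u>k\}-\mathbf 1\{v>k\}+\sum_{(z,y)\in A}\big(\mathbf 1\{b(y)>k\}-\mathbf 1\{z>k\}\big).\tag{3}$$

When $s\ge0$, we add $s(k)$ *free edges* from $k+1$ to $k$. These express that a host can stand in for any less engaging one. The diagram is *valid* if $s\ge0$ and all arcs and free edges lie in the undirected component of $u$. Valid diagrams correspond to routes (Lemma A-1).

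A *family* consists of diagrams $A_1,\dots,A_m$ with disjoint articles, where $A_i$ runs from $u_{i-1}$ to $u_i$. Its reward is $\sum_i d_i\sum_{(z,y)\in A_i}w(y)$.

Partition the levels into intervals, called *zones*. The cuts between zones are *boundaries*. An arc is *internal* if both its ends lie in one zone, and *external* otherwise. Diagram $A_i$ *enters* a zone if the zone contains $u_{i-1}$, $u_i$ or an end of an external arc of $A_i$, or if $A_i$ has positive slack at a boundary of the zone. The family is *$(\sigma,N)$-zoned* if, for some partition:

- **(Z1)** every boundary is spanned by at most $N$ arcs of the family;
- **(Z2)** a diagram that enters a zone has slack at least $\sigma$ at every cut inside it, and a diagram that does not enter a zone has no arc internal to it.

**Proposition 4 (Few crossings or spare capacity)** *Let $\sigma\ge1$ be an integer, $\delta\in(0,1)$, $R=\lceil9\sigma m/\delta\rceil$ and $N=m(6R+1)$. Any valid family of total hazard $h$ can be turned into a valid $(\sigma,N)$-zoned family by deleting arcs and moving arcs between diagrams. The hazard of each diagram grows by at most $\delta h$, and the reward falls by at most a fraction $\delta$.*

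Inside a zone, (Z2) makes connectivity automatic, so the remaining constraints there are linear.

### 3.3 Computing the routes

A *fractional family* assigns a weight $x(i,z,y)\ge0$ to arc $(z,y)$ in diagram $i$, with $\sum_{i,z}x(i,z,y)\le1$ for every $y$. Slack, reward and the number of arcs extend linearly.

**Proposition 5 (Rounding)** *Let $x$ be a fractional family, let $\hat c\ge c$ be finite and rational on its support, and let $\omega$ be the largest $d_iw(y)$ on its support. In polynomial time one can find a family, not necessarily valid, in which diagram $i$ uses only articles and tails that occur in the support of $x(i,\cdot,\cdot)$, such that:*

1. *diagram $i$ has hazard at most $\sum_{z,y}\hat c(z,y)\,x(i,z,y)$;*
2. *the number of arcs does not increase, and the reward falls by at most $50m^2\omega$;*
3. *every slack falls by at most $\sigma-1$, where $\sigma=2m+4$ under Assumption 2 and $\sigma=O(m+\log n)$ in general.*

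This is the only step that uses Assumption 2. A dynamic program over the boundaries now gives the following.

**Proposition 6 (Budgeted routes)** *Given a set $Y$ of articles, levels $u_0,\dots,u_m$, weights $d_i$ and $\delta\in(0,1)$, one can compute a list of $m$-tuples of disjoint routes in $Y$, with these end levels, that has the following property. For every such tuple $(\rho_i)$ of total hazard $h\le2L$, some listed tuple $(\rho'_i)$ uses no more articles and satisfies*

$$h(\rho_i')\le h(\rho_i)+\delta h+\delta/n\quad\text{for all }i,\qquad \sum_i d_iw(\rho_i')\ge(1-2\delta)\sum_i d_iw(\rho_i).$$

*The time is $n^{O(\sigma m^2/\delta)}$ times a polynomial in the input length, with $\sigma$ as in Proposition 5.*

Theorem 1 follows by chaining these lists over increasing intervals of levels.

## 4 Recommendations with several links

Suppose a recommendation shows up to $\ell$ distinct unread articles, in positions with rational multipliers $\lambda_1,\dots,\lambda_\ell>0$. The article $y_j$ in position $j$ is clicked with probability

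$$\frac{\lambda_j\phi(x,y_j)}{1+\sum_{i}\lambda_i\phi(x,y_i)},\tag{4}$$

where the sum is over occupied positions. The path is now random. Let $V^{(\ell)}$ be the optimal value over all adaptive policies.

**Theorem 2 (Grouped catalogs)** *For every $\varepsilon\in(0,1/3]$ there is $C(\varepsilon)=O(\varepsilon^{-2}\log(1/\varepsilon))$ with the following property. Suppose the articles other than $x_0$ are partitioned into groups, each consisting of at least $C(\varepsilon)\ell$ articles with identical $\beta$, $\gamma$ and $w$. Then under (4), a policy of value at least $(1-\varepsilon)V^{(\ell)}$ can be computed in the time stated in Theorem 1(a). It follows a fixed sequence of groups and shows $\ell$ unread articles from one group at each step.*

The number of groups and their parameters are unrestricted, and the exponent of the running time does not depend on $\ell$.

## 5 Concluding remarks

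Engageability was introduced because it predicts clicks. It also has a computational consequence: by ranking hosts, it turns a single-link problem that contains the longest path problem into one that can be approximated to any accuracy. Proposition 2 shows that a slightly richer click model can lose this property.

The exponent in Theorem 1 is large, so the result classifies the problem and does not provide a real-time method. Three questions remain open: whether Assumption 1 alone allows polynomial time, whether a same-topic term can be included, and whether Theorem 2 holds for arbitrary catalogs.

## References

- Antoniadis, A., F. Hüffner, P. Lenzner, C. Moldenhauer, and A. Souza (2011). Balanced interval coloring. *Proc. STACS*.
- Besbes, O., Y. Gur, and A. Zeevi (2016). Optimization in online content recommendation services: Beyond click-through rates. *Manufacturing & Service Operations Management* 18, 15–33.
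- Blum, A., S. Chawla, D. Karger, T. Lane, A. Meyerson, and M. Minkoff (2007). Approximation algorithms for orienteering and discounted-reward TSP. *SIAM Journal on Computing* 37, 653–670.
- Burkard, R., V. Deineko, R. van Dal, J. van der Veen, and G. Woeginger (1998). Well-solvable special cases of the traveling salesman problem: A survey. *SIAM Review* 40, 496–546.
- Chekuri, C., N. Korula, and M. Pál (2012). Improved algorithms for orienteering and related problems. *ACM Transactions on Algorithms* 8.
- Fu, H., J. Li, and P. Xu (2018). A PTAS for a class of stochastic dynamic programs. *Proc. ICALP*. arXiv:1805.07742.
- Gilmore, P. and R. Gomory (1964). Sequencing a one state-variable machine: A solvable case of the traveling salesman problem. *Operations Research* 12, 655–679.
- Grandoni, F., T. Mömke, and A. Wiese (2022). A PTAS for unsplittable flow on a path. *Proc. STOC*.
- Ie, E. et al. (2019). Reinforcement learning for slate-based recommender systems: A tractable decomposition and practical methodology. arXiv:1905.12767.
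- Karger, D., R. Motwani, and G. Ramkumar (1997). On approximating the longest path in a graph. *Algorithmica* 18, 82–98.
- Karmarkar, N. and R. Karp (1982). An efficient approximation scheme for the one-dimensional bin-packing problem. *Proc. FOCS*.
- Kempe, D. and M. Mahdian (2008). A cascade model for externalities in sponsored search. *Proc. WINE*.
- Lovász, L., J. Spencer, and K. Vesztergombi (1986). Discrepancy of set-systems and matrices. *European Journal of Combinatorics* 7, 151–160.
- Marx, D. (2005). A short proof of the NP-completeness of minimum sum interval coloring. *Operations Research Letters* 33, 382–384.
- Segev, D. and S. Singla (2021). Efficient approximation schemes for stochastic probing and prophet problems. *Proc. EC*. arXiv:2007.13121.
- Szkaliczki, T. (1999). Routing with minimum wire length in the dogleg-free Manhattan model is NP-complete. *SIAM Journal on Computing* 29, 274–287.
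- Zenklusen, R. (2019). A 1.5-approximation for path TSP. *Proc. SODA*.

# Online Companion

## A Auxiliary analysis

**Balanced coloring.** We use the following known fact (Antoniadis et al. 2011). Any finite collection of intervals can be colored with $R$ colors so that, at every point, the numbers of intervals of any two colors differ by at most one. Thus a cut spanned by $t$ of the colored edges is spanned by at least $\lfloor t/R\rfloor$ edges of each color.

Call down arcs and free edges *descending edges*. By (3), at every cut $k$ of a diagram with $s\ge0$,

$$\#\{\text{up arcs spanning }k\}-\#\{\text{descending edges spanning }k\}=\mathbf 1\{v>k\}-\mathbf 1\{u>k\}.\tag{A-1}$$

**Lemma A-1 (Routes and diagrams)** *A route from $u$ to $v$ yields a valid diagram with the same articles and hazard. Conversely, the articles of a valid diagram can be ordered, in polynomial time, into a route of no larger hazard.*

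**Proof.** Given a route, let the tail of each article be the level of its predecessor, or $u$ for the first article. The free edges then lead from the final level down to $v$, so the diagram is valid.

Conversely, (A-1) says that the arcs and free edges form a unit flow from $u$ to $v$. They are connected, so they form an Euler trail from $u$ to $v$. List the articles in the order of this trail. Free edges only descend, so the position on the trail never exceeds the level of the latest article, or $u$ before the first article. Each article is therefore shown at a level no lower than its tail, and the final level is at least $v$. Assumption 1 gives the bound on the hazard. ∎

**Lemma A-2 (Editing a diagram)** *Let $A$ be a valid diagram from $u$ to $v$.*

*(a) Suppose some arcs are deleted, and the new slack is positive at every cut spanned by a deleted up arc. Then the new diagram is valid.*

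*(b) Suppose up arcs with distinct new articles are added, and those outside the resulting component of $u$ are then discarded. The result is valid, and discarding does not change that component.*

**Proof.** (a) At a cut spanned by no deleted up arc, the slack grows by the number of deleted down arcs spanning it. The new slack is therefore nonnegative everywhere. It is positive at every cut spanned by a deleted arc or an old free edge, and zero at all other cuts. So every lost edge is replaced by a chain of free edges between its ends, and every new free edge belongs to such a chain or is parallel to an old one. Connectivity is preserved.

(b) An added up arc brings one free edge at each cut it spans. The arc and these edges form a cycle, which lies in one component. The components not containing $u$ consist only of such cycles, and discarding removes exactly those components. ∎

For a block of Proposition 3 with routes $\rho_1,\dots,\rho_m$, let $d_i$ be the largest integer power of $1-\varepsilon$ that is at most $\exp\{-\sum_{j\le i}h(\rho_j)\}$. Then $\varepsilon^3\le d_i\le1$.

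**Lemma A-3 (Replacing routes)** *In the path of Proposition 3, replace each route by one with the same end levels, keeping the path feasible. Suppose that the increases in hazard sum to at most $\varepsilon$, and that each block retains a fraction $1-\varepsilon$ of its reward $\sum_i d_iw(\rho_i)$. Then the new path has value at least $(1-\varepsilon)^5V^*$. This holds even if $g$ and the first article of every block are charged their original hazards.*

**Proof.** Let $D$ be the original probability of reaching the first article of a block. An article of $\rho_i$ is originally reached with probability at most

$$e^{\varepsilon}D\exp\Big\{-\sum_{j\le i}h(\rho_j)\Big\}\le(1-\varepsilon)^{-2}Dd_i .$$

Let $Q$ be the value of the original path after these probabilities are replaced by $Dd_i$ in every block. Then $Q\ge(1-\varepsilon)^3V^*$.

In the new path, every article of the $i$th route of the block is reached with probability at least $e^{-\varepsilon}Dd_i$. The first articles and $g$ are reached with at least $e^{-\varepsilon}$ times their original probabilities. The new value is thus at least $e^{-\varepsilon}(1-\varepsilon)Q\ge(1-\varepsilon)^2Q$. ∎

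## B Proofs

**Proof of Proposition 1.** Given intervals $[l_i,r_i]$, $i=1,\dots,K$, with endpoints in $\{1,\dots,2K\}$, it is NP-hard to minimize the sum of positive integer colors when intersecting intervals must have different colors (Szkaliczki 1999; Marx 2005).

Let $\theta=1/(2K^3)$, $q=1-\theta$, $\eta=1/(4K)$ and $T=3K$, and let $\Theta$ be a large integer. Each article $x$ has a height $t_x$, with $t_{x_0}=0$. There are $K$ articles of each of three kinds:

| Kind | Height | Value | Odds $\phi$ from host $x$ |
|---|---|---|---|
| lift | $2K+1$ | $0$ | $\Theta^{2t_x+1}$ |
| prize | $2K$ | $1$ | $(q/\theta)\,\Theta^{2(t_x-2K-1)}$ |
| interval $i$ | $l_i-1$ | $\eta$ | $\Theta^{2(t_x-r_i)+1}$ |

These odds have the form (2). Consider first the limit $\Theta\to\infty$. A lift is always clicked. A prize is clicked with probability $q$ directly after a lift, and never otherwise. Interval $i$ is clicked exactly when $t_x\ge r_i$.

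Since $q^K\ge1/2>K\eta$, an optimal path collects all the prizes. It therefore consists of $K$ rounds, each containing a lift, a prize, and disjoint intervals listed from right to left. It uses every interval, because otherwise some round contains none and can take one more. Writing $a_i$ for the round of interval $i$, its value is $\sum_{j\le K}q^j+\eta\sum_iq^{a_i}$. Every proper coloring with colors at most $K$ arises in this way, and

$$0\le\sum_iq^{a_i}-\Big(K-\theta\sum_ia_i\Big)\le\frac{\theta^2K^3}{2}=\frac\theta4 .$$

Hence the optimal value, known within $\eta\theta/4$, determines the minimum color sum.

For finite $\Theta$, the value of each path differs from its limit by $O(K^5/\Theta)$. A polynomially large $\Theta$ suffices, and the instance then has polynomial length. As $V^*\le K+1$, an inverse-polynomial relative error solves the coloring problem. ∎

**Proof of Proposition 2.** Unless P = NP, a longest simple path in a graph cannot be approximated within any constant factor (Karger, Motwani and Ramkumar 1997). Fix a start vertex; all choices can be tried.

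Replace each vertex $v$ by an arc $v^-\to v^+$, and each edge $\{v,v'\}$ by the arcs $v^+\to v'^-$ and $v'^+\to v^-$. Number the new vertices by distinct integers. Make each arc $y$ an article, with tail $s_y$ and head $t_y$, and let $x_0$ be the arc of the start vertex. Set $T=n$ and

$$\phi(x,y)=\Theta^{1-2(t_x-s_y)^2},\qquad\Theta=n^3 .$$

Expanding the square shows that $\ln\phi$ has the stated form. Every click probability is within $n^{-3}$ of $\mathbf 1\{t_x=s_y\}$. So the value of a path is within $1/n$ of the length of its longest prefix that continues $x_0$ as a trail.

Such a prefix of length $r$ gives a simple path with $\lfloor r/2\rfloor$ edges. Conversely, a simple path with $j$ edges from the start vertex gives a prefix of length $2j$. A constant factor for (1) would thus give a constant factor for the longest path. ∎

**Proof of Proposition 3.** Take an optimal path, omitting any articles reached with probability zero. Let $H_j$ be the hazard of $x_1,\dots,x_j$. Let $H^-_j$ be the least hazard of a route from $b(x_0)$ to $b(x_j)$ that uses only these articles.

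Suppose $H_j-H_j^->L$ for some $j$, and take the first such $j$. The cheaper route, followed by $x_{j+1},x_{j+2},\dots$, is a feasible path. It multiplies the contribution of these later articles by at least $e^L$, so that contribution is at most $\varepsilon V^*$. Delete the later articles, set $g=x_j$, and let $t=j-1$. If there is no such $j$, let $t$ be the length of the path and omit $g$. In both cases $H_t-H_t^-\le L$.

Split $x_0,\dots,x_t$ wherever all earlier articles of this sequence have strictly lower levels than all later ones. This defines the blocks and gives part 1.

Consider a block with first article $f$ and last article $f'$, in which the steps after $f$ have total hazard $h$. We claim that its articles other than $f$ contain a route from $b(f)$ to $b(f')$ of hazard at most $h/2$. If $b(f')\le b(f)$, the empty route will do.

Otherwise let $b(f)\le k<b(f')$. The block crosses cut $k$ downward at least once, since it would otherwise have been split at its only upward crossing. It therefore crosses $k$ upward at least twice. By balanced coloring, its up arcs split into two sets, each spanning all such cuts. One of the sets has hazard at most $h/2$. Starting at $z=b(f)$, repeatedly take an arc of this set that spans cut $z$ and move to its head, until $z\ge b(f')$. Each article is shown at a level no lower than its tail, which proves the claim.

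Making this replacement in every block saves at least half of $\sum h$, and does not increase the hazards of the steps between blocks. Hence $\frac12\sum h\le H_t-H_t^-\le L$, which is part 3.

Finally, divide the steps of each block by alternately taking a maximal, possibly empty, run of hazard at most $\varepsilon$ and then one article. Each complete pair has hazard greater than $\varepsilon$, so at most $m$ routes result. Padding with empty routes gives part 2. ∎

**Proof of Proposition 4.** Set $r=\sigma m$. Let $W_i$ be the set of cuts spanned by more than $R$ up arcs of $A_i$. Let $W_i'\subseteq W_i$ be the set of cuts spanned by more than $3R$.

*Step 1: releasing up arcs.* Call an up arc of $A_i$ *safe* if all the cuts it spans lie in $W_i$. Let $k\in W_i'$. An unsafe up arc spanning $k$ also spans the nearest cut outside $W_i$ on one side of $k$, so there are at most $2R$ such arcs. At least $R$ safe arcs therefore span $k$.

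Give the safe arcs a balanced $R$-coloring. From each color choose a minimal subset that spans all of $W_i'$, and call it a *ladder*. By minimality, a ladder spans every cut at most twice: among three intervals with a common point, one lies in the union of the other two.

By (A-1), each cut of $W_i$ is spanned by at least $R$ descending edges. Give the descending edges a balanced $R$-coloring as well, so that every color spans all of $W_i$.

Choose $r$ ladders and $2r+1$ descending colors uniformly at random, and delete their arcs from $A_i$. The new slack at a cut equals the old number of free edges, plus the number of deleted down arcs, minus the number of deleted up arcs. On $W_i$ it is at least $(2r+1)-2r=1$. The deleted up arcs are safe, so $A_i$ remains valid by Lemma A-2(a).

*Step 2: sharing the ladders.* For every pair $(i,j)$, give $\sigma$ of the ladders released by $A_i$ to $A_j$, using each ladder once. Every diagram now has slack at least $\sigma$ on $W'=\bigcup_iW_i'$. Declare the cuts outside $W'$ to be the boundaries. In each diagram, every zone then lies within one component.

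Discard arcs as in Lemma A-2(b), which makes all diagrams valid. If $A_j$ enters a zone, that zone lies in the component of $u_{j-1}$ and keeps its slack. If $A_j$ does not enter it, validity implies that $A_j$ has no arc internal to it. This is (Z2).

At a boundary, each original diagram has at most $3R$ up arcs and, by (A-1), at most $3R+1$ down arcs. No arc has been created, so (Z1) holds.

*Step 3: the loss.* Each arc is removed from its original diagram with probability at most $3r/R\le\delta/3$. By Markov's inequality, the removed arcs carry more than a fraction $\delta$ of the reward with probability at most $1/3$. The same holds for their share of the total hazard. Some outcome avoids both events. In that outcome the reward falls by at most a fraction $\delta$, and each diagram receives hazard at most $\delta h$. ∎

**Proof of Proposition 5.** We first work under Assumption 2.

*Assigning articles.* Let $\nu(i,y)=\sum_zx(i,z,y)$. Round these numbers down to multiples of $2^{-J}$, where $2^J\ge nm$. This removes total mass at most one and reward at most $\omega$. Add an index $i=0$, with $d_0=0$, so that the entries of each article sum to one.

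For $j=J,\dots,1$, proceed as follows. All entries are multiples of $2^{-j}$, and each article has an even number of entries that are odd multiples. Pair those entries within each article. For each pair of indices $\{i,i'\}$, consider the articles in which these two indices are paired.

Match these articles, first with second, third with fourth and so on, in order of decreasing level. Match them again in the order $\prec$. The union of two matchings is bipartite, so there are signs $\pm1$ whose prefix sums in both orders have absolute value at most one. Add $2^{-j}$ times the sign to entry $i$ and subtract it from entry $i'$. Reverse all these signs if necessary, so that the reward does not decrease.

Entries remain in $[0,1]$, zero entries remain zero, and all entries become multiples of $2^{-j+1}$. At the end we have disjoint sets $Y_1,\dots,Y_m$. On every prefix of either order, the size of $Y_i$ differs from the original mass of $\nu(i,\cdot)$ by at most

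$$1+m\sum_{j\ge1}2^{-j}=m+1=:\kappa.$$

*Assigning tails.* Fix $i$, and let $\mu$ be the total mass of $x(i,\cdot,\cdot)$. For $z<z'$ and $y\prec y'$, Assumption 2 gives

$$c(z',y)+c(z,y')\le c(z,y)+c(z',y').$$

By uncrossing, the sorted coupling of the two marginals of $x(i,\cdot,\cdot)$ has no larger hazard than $x(i,\cdot,\cdot)$. Write this coupling as a pair of left-continuous step functions $(z(a),y(a))$, $0<a\le\mu$, with $z$ nonincreasing and $y$ nondecreasing in $\prec$.

List $Y_i$ as $y_1\prec y_2\prec\cdots$ and discard its first $\kappa$ articles, or all of them if there are fewer. At most $\mu$ remain. Give $y_{j+\kappa}$ the tail

$$z_j=\max\{z(a):j-1<a\le j\}.$$

The articles up to $y_{j+\kappa}$ in the order $\prec$ have mass at least $j$, so $y(a)\preceq y_{j+\kappa}$ for $a\le j$. Monotonicity in both arguments gives

$$c(z_j,y_{j+\kappa})\le\int_{j-1}^{j}c(z(a),y(a))\,da .$$

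Summing over $j$ proves part 1. The total reward lost is at most $(1+m\kappa)\omega\le50m^2\omega$, which completes part 2.

Above any cut, the number of heads is at least its fractional value minus $2\kappa$, and the number of tails is at most its fractional value plus one. By (3), the slack falls by at most $2\kappa+1=2m+3$. This is part 3.

*Without Assumption 2.* Add a dummy variable for each article, so that its variables sum to one. Suppose $t\ge10(m+4)$ variables are fractional. They belong to at most $t/2$ articles.

Sort the fractional non-dummy variables lexicographically by $(i,b(y))$, and separately by $(i,z)$. Cut each list into consecutive groups of ten, the last possibly shorter. Hold fixed the integral variables, the sum in each group, the sum for each article, the $m$ hazards under $\hat c$, the reward and the number of arcs. A vertex of the resulting polytope has at most

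$$t/2+2\lceil t/10\rceil+m+2\le0.8\,t$$

fractional variables. Move to such a vertex.

The variables of one diagram with heads above a given cut form an interval of the first list, which splits at most two groups. Their sum therefore changes by at most 20. The same holds for tails, using the second list.

After $O(\log(mn))$ repetitions, fewer than $10(m+4)$ variables are fractional. Set them to zero. Hazards and the number of arcs do not increase, the reward falls by at most $10(m+4)\omega\le50m^2\omega$, and each slack has fallen by $O(m+\log n)$. ∎

**Proof of Proposition 6.** Let $\tau=\delta/(2n^2)$. For each arc of finite hazard, compute a multiple $\hat c$ of $\tau$ with $c\le\hat c\le c+2\tau$. This increases the hazard of any diagram by at most $\delta/n$. A *budget* is a multiple of $\tau$ in $[0,4L+1]$. Take $\sigma$ from Proposition 5 and $N$ from Proposition 4.

*Reduction to boundaries.* The arcs spanning the two boundaries of a zone, labeled by their diagrams, determine the slack at those boundaries and which diagrams enter the zone. Together with the internal arcs, they determine the slack inside the zone.

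Suppose (Z2) holds with some positive lower bound on the slack. The family is then valid if and only if:

- all slacks at boundaries are nonnegative; and
- for each $i$, the zones entered by $A_i$ are connected by its external arcs and its free edges at boundaries.

Indeed, the levels of an entered zone are connected by free edges. In a zone that is not entered, (3) is constant across the zone and its boundaries, and hence zero.

*The problem in one zone.* Fix the labeled arcs spanning its two boundaries, a budget for the internal arcs of each diagram, and a bound on their total number. The available articles are those of $Y$ with levels in the zone that are not used by external arcs. Only entering diagrams may receive internal arcs.

Let $M=\lceil50m^2/\delta\rceil$. Enumerate all selections of fewer than $M$ internal arcs, and keep those that satisfy (Z2), the budgets and the bound on the number of arcs.

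Also enumerate each selection of exactly $M$ internal arcs, and let $\omega$ be its smallest reward $d_iw(y)$. Extend it by a linear program over internal arcs that use the other available articles and have $d_iw(y)\le\omega$. The program maximizes reward subject to using each article at most once, the budgets under $\hat c$, the bound on the number of arcs, and slack at least $\sigma$ inside the zone for entering diagrams. If it is feasible, round its solution by Proposition 5.

The rounded selection has slack at least one inside the zone for entering diagrams. Its true hazards obey the budgets, and it obeys the bound on the number of arcs. The reward lost is at most $50m^2\omega\le\delta M\omega$, which is at most a fraction $\delta$ of the total.

Keep the best selection found. Any selection that satisfies (Z2) and the given limits either has fewer than $M$ arcs, or is feasible for the program defined by its $M$ most rewarding arcs. The selection we keep therefore has at least $1-\delta$ times its reward.

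*The dynamic program.* Sweep the levels upward, from an empty boundary below level 1 to an empty boundary above level $n$. Charge each arc in the zone containing its head. A state at boundary $k$ records:

1. the at most $N$ labeled arcs spanning $k$, which must give nonnegative slacks;
2. for each diagram, the partition of its edges spanning $k$ by connectivity through the zones below $k$, and the number, zero or one, of components of entered zones lying wholly below $k$;
3. the budget charged to each diagram and the total number of arcs charged.

A transition chooses the next boundary $k'>k$, its labeled arcs, and the limits for the internal arcs of the new zone. The two lists must agree on arcs that span both boundaries. External arcs with heads in the zone must have distinct articles from $Y$. The transition solves the problem in that zone, charges the chosen limits and the external arcs with heads there, and updates the partitions by merging at the new zone.

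Each state stores the partial family of largest reward. At the last boundary we require exactly one component per diagram. Every use of an article is checked in the zone containing its level, so no article is repeated. By the criterion above, the stored terminal families are valid. We list their routes, using Lemma A-1. The number of states, transitions and enumerated selections is $n^{O(N+M)}=n^{O(\sigma m^2/\delta)}$.

*The guarantee.* Given $(\rho_i)$, apply Lemma A-1 and Proposition 4. In the resulting family, diagram $i$ has rounded hazard at most

$$h(\rho_i)+\delta h+\delta/n\le4L+1.$$

The boundaries of this family, with its rounded hazards and numbers of arcs in each zone, define a sequence of transitions. Along it the program retains a fraction $1-\delta$ of the reward in every zone. The family stored at the terminal state of this sequence therefore obeys the required bounds on hazards and on the number of articles. Its reward is at least $(1-\delta)^2\sum_id_iw(\rho_i)$. ∎

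**Proof of Theorem 1.** We may take $\varepsilon\le1/3$ rational. Choose a rational $\delta$ within a factor two below $\varepsilon/(m(2L+1))$. Try every choice of the final article $g$, including none.

For each choice, enumerate:

- an interval $(a,a']$ of levels and a starting level $u$;
- a first article $f\notin\{x_0,g\}$ with level in the interval, or none;
- levels $u_1,\dots,u_m$, and weights $d_i\in[\varepsilon^3,1]$ that are integer powers of $1-\varepsilon$.

Set $u_0=b(f)$, or $u_0=u$ if there is no $f$. Apply Proposition 6 to the articles with levels in $(a,a']$ other than $x_0$, $f$ and $g$. Each listed tuple, preceded by $f$, gives a route $\rho$ from $u$ to $u_m$, which we call a *piece*. Let $v(\rho)$ be its expected value from a host of level $u$.

Let $J_0(u,t)=p(u,g)w(g)$ if $g$ exists and $t\ge1$, and $J_0(u,t)=0$ otherwise. For $a=n,\dots,0$, compute

$$J(a,u,t)=\max\Big\{J_0(u,t),\ \max_\rho\big[v(\rho)+e^{-h(\rho)}J(a',u_m,t-|\rho|)\big]\Big\}.$$

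The inner maximum is over pieces with lower endpoint $a$, starting level $u$ and at most $t$ articles. Successive pieces use disjoint intervals, so $J(0,b(x_0),T)$ corresponds to a feasible path. By Assumption 1, the true value of that path is at least $J(0,b(x_0),T)$. Return the best such path over all $g$.

Now take the path of Proposition 3, and extend the intervals of its blocks to consecutive intervals starting at level 1. For each block, the enumeration includes its parameters and the weights of Lemma A-3. The first block begins with $x_0$ and corresponds to the choice of no $f$.

Proposition 6 supplies replacement routes that use no more articles and retain a fraction $1-2\delta\ge1-\varepsilon$ of the reward of each block. There are at most $n$ blocks, so the increases in hazard sum to at most $m\delta(2L+1)\le\varepsilon$. Lemma A-3 gives

$$J(0,b(x_0),T)\ge(1-\varepsilon)^5V^*.$$

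Replacing $\varepsilon$ by $\varepsilon/5$ proves the guarantee. Both $m$ and $1/\delta$ are polynomial in $1/\varepsilon$, so the two values of $\sigma$ in Proposition 5 give the two running times. ∎

**Proof of Theorem 2.** Let $\Lambda=\sum_j\lambda_j$, and let $V^*_\Lambda$ be the single-link optimum when all odds $\phi$ are multiplied by $\Lambda$. This is again an instance of (2). Give articles with equal $\beta$ the same level.

*Step 1: an upper bound.* At any state of the $\ell$-link problem, let $V>0$ be the optimal value. For the article $y_j$ of an optimal assortment, write $\phi_j=\phi(x,y_j)$, and let $Q_j$ be $w(y_j)$ plus the optimal continuation value after clicking it. The Bellman equation rearranges to

$$V=\sum_j\lambda_j\phi_j(Q_j-V).$$

For an index $j$ maximizing $\phi_j(Q_j-V)$, this gives $V\le\Lambda\phi_j(Q_j-V)$, that is,

$$V\le\frac{\Lambda\phi_j}{1+\Lambda\phi_j}\,Q_j .$$

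Induction on the remaining horizon yields $V^{(\ell)}\le V_\Lambda^*$.

*Step 2: leaving spare articles.* Let $R=\lceil2/\varepsilon\rceil$ and $C=2m(2R+1)+3$. Take the path of Proposition 3 for $V^*_\Lambda$, and represent its routes by diagrams.

Call a group *crowded* if the path leaves fewer than $\ell$ of its articles unused. A group occupies one level. Apart from $g$ and one first article, its used articles therefore lie in the diagrams of a single block. A crowded group supplies at least $(C-3)\ell$ arcs to those diagrams. Hence one diagram contains at least $(2R+1)\ell$ of its arcs that are either all up arcs or all not up arcs. For each crowded group, delete $\ell$ of these arcs with the highest tails.

In each diagram, also give the original descending edges a balanced $R$-coloring, and delete the arcs of the color with the least total value.

Suppose $j\ge1$ deleted up arcs of a diagram span a cut. Each group contributing to them contributes at most $\ell$. It also retains at least $2R\ell$ up arcs with the same head and no higher tails, and these span the cut too. So at least $2Rj+1$ up arcs originally spanned the cut. By (A-1), every descending color spans it at least $2j$ times, and the new slack is at least $j$. All diagrams thus remain valid by Lemma A-2(a).

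No hazard has increased, and each diagram has lost at most a fraction $1/(2R+1)+1/R\le\varepsilon$ of its value. By Lemmas A-1 and A-3, there is a path of value at least $(1-\varepsilon)^5V_\Lambda^*$ that leaves at least $\ell$ articles of every group unused.

*Step 3: the policy.* Remove $\ell$ articles from each group, and apply Theorem 1(a) to the remaining catalog with odds $\Lambda\phi$. Articles in a group are interchangeable, so the resulting path has value at least $(1-\varepsilon)^6V^*_\Lambda$.

At each step, show $\ell$ unread articles from the group that this path prescribes, drawing on the full catalog. The removed articles ensure that enough remain. By (4), some link is clicked with probability $\Lambda\phi/(1+\Lambda\phi)$. Whichever link is clicked, the value earned and the next engageability are the same. The policy therefore earns exactly the value of the path, which is at least $(1-\varepsilon)^6V^{(\ell)}$ by Step 1. Replacing $\varepsilon$ by $\varepsilon/6$ completes the proof. ∎
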